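# RIP-Based Equivalence of Stability and Near-Oracle Performance for Arbitrary Pursuit Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper compares the two standard guarantees for recovering a $K$-sparse representation from a noisy signal. A stability guarantee allows any noise and bounds the error by its norm, so it promises no denoising. A near-oracle guarantee assumes white Gaussian noise and gives a squared error of order $K\sigma^2\log N$. We prove that the two are computationally equivalent: (i) on any dictionary, any stable pursuit, used as a black box, yields a near-oracle one; and (ii) any pursuit that tolerates Gaussian noise under a Restricted Isometry Property (RIP) condition, even with no denoising effect and with success probability $1/100$, yields a stable one, at an arbitrarily small loss in the RIP constant. The RIP threshold for polynomial-time recovery is therefore the same for random and adversarial noise.

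Earlier near-oracle results were obtained by analyzing one algorithm at a time. The reductions given here cover all algorithms. The first of them squares the constant of the guarantee. We show that this is necessary for bounds that hold for every noise vector and, under a hardness conjecture for sparse principal component analysis, for Gaussian noise as well.

## I. Introduction

### A. General – Pursuit Under Two Noise Models

We observe a signal
$$y=Dx+e\in\mathbb R^m, \tag{1}$$
where $D\in\mathbb R^{m\times N}$ is a known dictionary with columns of unit norm, $x$ has at most $K$ non-zero entries, and $e$ is noise. Algorithms that estimate $x$ are called pursuits. They include relaxations such as Basis Pursuit (BP) [2] and the Dantzig Selector (DS) [3], and greedy-like methods such as Subspace Pursuit (SP) [4], CoSaMP [5] and Iterative Hard Thresholding (IHT) [6].

If $e$ is adversarial, one proves stability: $\|\hat x-x\|_2\le C\|e\|_2$. For Gaussian noise of variance $\sigma^2$, this allows a squared error of order $m\sigma^2$. An oracle that knows the support achieves order $K\sigma^2$, and a near-oracle guarantee matches this up to a logarithmic factor.

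Neither guarantee appears to imply the other. The first allows more noise vectors, and the second gives a smaller error. Giryes and Elad [1] asked whether the greedy-like methods, known to be stable, also denoise. They showed that SP, CoSaMP and IHT do, by reworking the convergence proof of each. Two general questions follow from their work. Does stable recovery always lead to near-oracle denoising? And can randomness of the noise make recovery possible under weaker conditions on the dictionary?

### B. Performance Analysis – Five Types of Guarantees

The RIP constant $\delta_s$ is the least number for which
$$(1-\delta_s)\|v\|_2^2\le\|Dv\|_2^2\le(1+\delta_s)\|v\|_2^2$$
for all $s$-sparse $v$. Following [1], we measure the noise through its correlation with $K$ columns,
$$\nu(e)=\max_{|S|=K}\|D_S^*e\|_2 . \tag{2}$$
This is the quantity denoted $\|D_{T_e}^*e\|_2$ in [1].

A *pursuit* is a possibly randomized algorithm that receives $D$, $K$, $y$ and a tolerance $\varepsilon>0$, and returns $\hat x$. It is *efficient* if its expected number of operations is polynomial in $m+N$ and $\log(2+\|y\|_2/\varepsilon)$. Real arithmetic and Gaussian samples have unit cost.

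A pursuit has a guarantee from Table I *with constant $C\ge1$* on $(D,K)$ if
$$\|\hat x-x\|_2\le C\varepsilon$$
with the stated probability, for every signal, noise and tolerance of the stated type.

**Table I. Five recovery guarantees.**

| Guarantee | Representation | Noise | Tolerance $\varepsilon$ | Probability |
|---|---|---|---|---|
| (W) weak | $K$-sparse | $\mathcal N(0,\sigma^2I)$ | $\sigma\sqrt{m+K\log N}$ | $1/100$ |
| (A) adversarial | $K$-sparse | arbitrary | at least $\lVert e\rVert_2$ | $2/3$ |
| (G) near-oracle | $K$-sparse | $\mathcal N(0,\sigma^2I)$ | $\sigma\sqrt{K\log(3N/K)}$ | $2/3$ |
| (U) uniform near-oracle | $K$-sparse | arbitrary | at least $\nu(e)$ | $2/3$ |
| (I) non-exact sparse | arbitrary | none | at least $\lVert x-x_K\rVert_2+\lVert x-x_K\rVert_1/\sqrt K$ | $2/3$ |

Here $x_K$ keeps the $K$ entries of $x$ of largest magnitude. Guarantee (W) combines the restrictive noise model of (G) with the large error of (A). Guarantee (U), the form proved in [1], has the advantages of both.

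### C. Performance Analysis – Earlier Results

Near-oracle bounds were proved for the DS in [3], for the Lasso in [7], and for SP, CoSaMP and IHT in [1]. For simple greedy methods, the bounds of [8] require the entries of $x$ to be large. Later work treated signal space methods [9], general loss functions [10] and nonlinear observations [11]. Cai and Zhang [12] obtained the sharp condition $\delta_{2K}<1/\sqrt2$ for both BP and the DS. The factor $\log N$ has been reduced to $\log(N/K)$ [13], [14], and removed for large entries [14], [15]. All these proofs use the form of a specific estimator.

The closest transfer between guarantees that we know of is due to Wojtaszczyk [16]. For Gaussian dictionaries, he writes the noise exactly as a combination of columns, which turns a guarantee of type (I) into one of type (A). The combination is not sparse, so this argument cannot start from (G) or (W). It also gives no denoising.

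On the computational side, Zhang, Wainwright and Jordan [17] showed that conditioning affects the prediction error of efficient estimators with sparse outputs. Lower bounds for unrestricted predictors were derived in [18], [19] from sparse principal component analysis with a negative spike.

### D. Contribution of This Paper

Our main result is that the five guarantees are equivalent.

**Theorem I.1.** *Fix an integer $t\ge2$ and numbers $0<\delta<\delta_0<1$. Suppose that an efficient pursuit has one of the guarantees in Table I, with constant $C$, whenever $\delta_{tK}\le\delta_0$. Then each of the five guarantees is achieved by an efficient pursuit whenever $\delta_{tK}\le\delta$, with constant at most $c(t,\delta,\delta_0)\,C^2$. The new pursuits use the given one only as a subroutine.*

Thus the supremum of the values of $\delta_{tK}$ that can be handled in polynomial time is one number, shared by all five guarantees. An algorithm or a hardness theorem for one of them applies to the rest.

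The passage from (A) to (U) needs no RIP, keeps the dictionary, and works signal by signal. The passage from (W) to (A) is a worst-case to average-case reduction. We append random columns to the dictionary. Adversarial noise, after a small random perturbation, is then statistically indistinguishable from a sparse combination of these columns plus exactly white Gaussian noise. To our knowledge, neither reduction was known.

Section II collects the tools. Sections III and IV give the two reductions, and Section V shows that the square in $C^2$ is necessary. Section VI treats non-exact sparsity and completes the proof of Theorem I.1. Section VII concludes.

## II. Notation and Preliminaries

We use the following conventions.

- $\|\cdot\|$ is the Euclidean norm, logarithms are natural, $N\ge2$ and $1\le K\le N$.
- $T$ is the support of $x$. For a set $S$, $D_S$ and $v_S$ are restrictions to $S$.
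- For an integer $s$, $v_s$ keeps the $s$ entries of $v$ of largest magnitude. If $x$ is $K$-sparse, then $\|v_K-v\|\le\|x-v\|$, and so
$$\|v_K-x\|\le2\|v-x\|. \tag{3}$$
- $\mathcal B$ is the convex hull of the $2K$-sparse vectors of norm at most one. Its support function is $\max_{v\in\mathcal B}\langle g,v\rangle=\|g_{2K}\|\le\sqrt2\|g_K\|$.
- $\beta$ is an upper bound for $\|Dv\|$ on $\mathcal B$. Both $\sqrt{2K}$ and $\sqrt{1+\delta_{2K}}$ are valid choices.
- With $D$ and $K$ fixed, a pursuit $\Delta$ is *$C$-stable at $x$* if $\|\Delta(u,\varepsilon)-x\|\le C\varepsilon$ whenever $\|u-Dx\|\le\varepsilon$.
- $\mathrm{TV}$ is the total variation distance.

In (A), (U) and (I), the failure probability can be reduced to any $q>0$ at the cost of tripling $C$. Run the pursuit $O(\log(1/q))$ times and return an output within $2C\varepsilon$ of more than half of the outputs. We call this *amplification*.

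**Proposition II.1.** *If a pursuit is $C$-stable at $x$ and at $x'$, each with probability above $1/2$, then $\|x-x'\|\le C\|D(x-x')\|$.*

*Proof:* Run it on $D(x+x')/2$ with any tolerance $\varepsilon>\|D(x-x')\|/2$. With positive probability the output is within $C\varepsilon$ of both vectors. $\square$

**Proposition II.2.** *If $e\sim\mathcal N(0,\sigma^2I)$, then*
$$E\exp\big(\nu(e)^2/(4K\sigma^2)\big)\le\sqrt2N/K .$$
*For $a>0$, we also have $\|D^*e\|_\infty^2\le2(1+a)\sigma^2\log N$ with probability at least $1-N^{-a}$.*

*Proof:* Each entry of $g=D^*e/\sigma$ is standard normal. By convexity, the exponential is at most $K^{-1}\sum_{i\le N}\exp(g_i^2/4)$, and each summand has mean $\sqrt2$. The second claim is a union bound. $\square$

**Proposition II.3.** *For $2\le s_0\le s$, we have $\delta_s\le\frac{s-1}{s_0-1}\delta_{s_0}$.*

*Proof:* This is a standard averaging argument. We may assume $s\le N$. The matrix $H=D^*D-I$ has zero diagonal. Let $v$ be supported on a set of size $s$, and let $v'$ be its restriction to a random subset of size $s_0$. Then
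$$E\langle v',Hv'\rangle=\frac{s_0(s_0-1)}{s(s-1)}\langle v,Hv\rangle,\qquad E\|v'\|^2=\frac{s_0}{s}\|v\|^2 .$$
Apply $|\langle v',Hv'\rangle|\le\delta_{s_0}\|v'\|^2$. $\square$

**Proposition II.4** (known facts on Gaussian matrices). *Let $G\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,1/n)$ entries.*

1. *[20] If $d\le n$, then with probability at least $1-2\exp(-nu^2/2)$ all singular values of $G$ are within $\sqrt{d/n}+u$ of $1$.*
2. *[16], [21, Theorem 11.19] If $d\ge2n$, then with probability at least $1-\exp(-n/100)$ every $u\in\mathbb R^n$ equals $Gw$ for some $w$ with*
$$\|w\|_1\le34\sqrt{\frac{n}{1+\log(d/n)}}\,\|u\| .$$
3. *[22] Let $\Sigma$ be a covariance matrix with diagonal entries at most $1$. With probability at least $1-c_1\exp(-c_2n)$, for absolute constants $c_1,c_2>0$, every $h$ satisfies*
$$\|G\Sigma^{1/2}h\|\ge\tfrac14\|\Sigma^{1/2}h\|-9\sqrt{(\log d)/n}\,\|h\|_1 .$$

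## III. Near-Oracle Performance from Any Stable Pursuit

### A. The denoising reduction

A stable pursuit may pass all the noise to its output, so we never apply it to $y$. We first fit $y$ by least squares over a convex neighborhood of the current estimate. This removes most of the noise from the signal, although the fitted coefficients may be far from $x$. The pursuit converts the cleaner signal into better coefficients, and the neighborhood shrinks.

The fit uses the Frank–Wolfe method [23] and the assumption-free "slow rate" bound for constrained least squares [24]. Shrinking neighborhoods also appear in multistage methods such as [25]. There a restricted convexity assumption controls the coefficients. Here the black box does.

> **Algorithm 1: denoising with a stable pursuit $\Delta$**
>
> **Require:** $D,K,y,C,\beta$ and an initial radius $r_0>0$.
>
> Set $x^0=0$ and $J=\lceil512\beta^2C^2\rceil$. For $\ell=0,1,\dots$, with $r=r_\ell=2^{-\ell}r_0$:
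>
> 1. *Fit.* Set $z^0=x^\ell$. For $j=0,\dots,J-1$, compute
> $$g=D^*(y-Dz^j),\qquad p=x^\ell+r\frac{g_{2K}}{\|g_{2K}\|},\qquad z^{j+1}=z^j+\frac{2}{j+2}(p-z^j),$$
> with $p=x^\ell$ if $g=0$. Set $z=z^J$.
> 2. *Decode.* Compute $u=\Delta(Dz,\,r/(4C))$.
> 3. *Prune.* Set $x^{\ell+1}=u_K$ if $\|u_K-x^\ell\|\le3r/2$, and $x^{\ell+1}=x^\ell$ otherwise.

**Theorem III.1.** *Let $x$ be $K$-sparse, let $e$ be arbitrary, and let $\Delta$ be $C$-stable at $x$. If $\|x^\ell-x\|\le r_\ell$ and $r_\ell\ge182C^2\nu(e)$, then $\|x^{\ell+1}-x\|\le r_\ell/2$.*

*Proof:* Write $r=r_\ell$ and $F(v)=\frac12\|y-Dv\|^2$. Since $x-x^\ell$ is $2K$-sparse, $x$ belongs to $x^\ell+r\mathcal B$. So do all the $z^j$, and $p$ maximizes $\langle g,\cdot\rangle$ on this set. By convexity of $F$,
$$\langle g,p-z^j\rangle\ge\langle g,x-z^j\rangle\ge F(z^j)-F(x).$$
Also $\|D(p-z^j)\|\le2\beta r$. Expanding the quadratic $F$ gives
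$$F(z^{j+1})-F(x)\le\frac{j}{j+2}\big(F(z^j)-F(x)\big)+\frac{8\beta^2r^2}{(j+2)^2}.$$
By induction, $F(z^j)-F(x)\le8\beta^2r^2/(j+2)$ for $j\ge1$.

Next,
$$F(z)-F(x)=\tfrac12\|D(z-x)\|^2-\langle D^*e,z-x\rangle .$$
Since $z-x\in2r\mathcal B$, the inner product is at most $2\sqrt2\,r\nu(e)$. The choice of $J$ now yields
$$\|Dz-Dx\|^2\le4\sqrt2\,r\,\nu(e)+\frac{r^2}{32C^2}\le\frac{r^2}{16C^2}. \tag{4}$$
The tolerance passed to $\Delta$ is therefore valid, and $\|u-x\|\le r/4$. By (3), $\|u_K-x\|\le r/2$. Hence $\|u_K-x^\ell\|\le3r/2$, and $u_K$ is accepted. $\square$

**Corollary III.2.** *Let $x$ be $K$-sparse and let $\Delta$ be $C$-stable at $x$. Assume either that $r_0\ge\|x\|$, or that $r_0\ge2C\|y\|$ and $\Delta$ is also $C$-stable at $0$. Then for every $e$ and $\ell$,*
$$\|x^\ell-x\|\le\max\{2^{-\ell}r_0,\ 728\,C^2\nu(e)\}. \tag{5}$$

*Proof:* Suppose $r_0\ge\|x\|$. Let $\ell_0$ be the first index with $r_{\ell_0}<182C^2\nu(e)$, possibly infinite. Theorem III.1 gives $\|x^\ell-x\|\le r_\ell$ for $\ell\le\ell_0$. By the test in step 3, all later moves have total length at most $3r_{\ell_0}$. The error thus remains at most $4r_{\ell_0}$.

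It remains to treat $2C\|y\|\le r_0<\|x\|$. Proposition II.1 gives $\|x\|\le C\|Dx\|$, so
$$\|Dx\|^2=\langle y,Dx\rangle-\langle D^*e,x\rangle\le\big(\|y\|+C\nu(e)\big)\|Dx\| .$$
Consequently
$$\|x\|\le C\|y\|+C^2\nu(e). \tag{6}$$
As $C\|y\|<\|x\|/2$, we get $\|x\|<2C^2\nu(e)$. Every iterate has norm at most $3r_0$, so its error is below $8C^2\nu(e)$. $\square$

The iterations do not use the noise level. If $\Delta$ is randomized and each call fails with probability at most $q$, then (5) holds with probability at least $1-\ell q$.

**Theorem III.3.** *Let $D$ be any dictionary, and let $\Delta$ be $C$-stable at $0$ and at the $K$-sparse vector $x$. Let $e\sim\mathcal N(0,\sigma^2I)$. Take $r_0=2C\|y\|+\sigma$ and stop after $\lceil\log_2(r_0/\sigma)\rceil$ iterations. With $C'=728C^2$, the output satisfies*
$$E\|\hat x-x\|^2\le4C'^2K\sigma^2\log(3N/K),$$
*and, with probability at least $1-N^{-a}$,*
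$$\|\hat x-x\|^2\le C'^2\cdot2(1+a)\log N\cdot K\sigma^2 .$$

*Proof:* By (5), the error is at most $C'\max\{\nu(e),\sigma\}$. Proposition II.2 and Jensen's inequality give $E\nu(e)^2\le4K\sigma^2\log(\sqrt2N/K)$, which implies the first claim. The second follows from $\nu(e)^2\le K\|D^*e\|_\infty^2$. $\square$

The overhead is $O(\beta^2C^2)$ multiplications by $D$ and $D^*$ per call to $\Delta$. The constants are larger than those of [1], and they refer to Algorithm 1 rather than to $\Delta$ itself. In return, $\Delta$ is arbitrary. For example, it may be any $C$-Lipschitz map that recovers sparse vectors from noiseless data.

### B. Removing the logarithmic factor for large entries

The same argument gives the order of the oracle error itself when the entries of $x$ are large. As in [15], we stop penalizing entries that have been identified.

Let $\lambda>0$ satisfy $\lambda\ge\|D^*e\|_\infty$, and put $\theta=512C^2\lambda$. In step 1, set $S=\{i:|x_i^\ell|\ge\theta\}$ and let $z$ solve
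$$\min_{\|z-x^\ell\|\le r}\ \tfrac12\|y-Dz\|^2+\lambda\|z_{S^c}\|_1 \tag{7}$$
to within $r^2/(128C^2)$ in objective value.

**Theorem III.4.** *Let $x$ be $K$-sparse, let $\Delta$ be $C$-stable at $x$, and let $r_0\ge\|x\|$. Let $K_w$ count the entries with $0<|x_i|<2\theta$. With the fit (7), the bound (5) holds with $\nu(e)$ replaced by*
$$\nu_0=\|D_T^*e\|+\lambda\sqrt{K_w}.$$

*Proof:* Suppose $\|x^\ell-x\|\le r$, and put $h=z-x$, so that $\|h\|\le2r$. Comparing $z$ with $x$ in (7) gives
$$\tfrac12\|Dh\|^2\le\langle D^*e,h\rangle+\lambda\big(\|x_{S^c}\|_1-\|z_{S^c}\|_1\big)+\frac{r^2}{128C^2}.$$
Coordinates outside $S\cup T$ contribute at most zero to the first two terms. The remaining coordinates contribute at most
$$\|h\|\Big(\|D_T^*e\|+\lambda\sqrt{|S\setminus T|}+\lambda\sqrt{|T\setminus S|}\Big).$$
The vectors $x$ and $x^\ell$ differ by at least $\theta$ on $S\setminus T$, and on all but $K_w$ indices of $T\setminus S$. Hence $|S\setminus T|\le r^2/\theta^2$ and $|T\setminus S|\le r^2/\theta^2+K_w$. It follows that
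$$\|Dh\|^2\le4r\nu_0+\frac{8\lambda r^2}{\theta}+\frac{r^2}{64C^2}=4r\nu_0+\frac{r^2}{32C^2}.$$
This gives (4) with $\nu_0$ in place of $\nu(e)$. The rest of the proofs of Theorem III.1 and Corollary III.2 is unchanged. $\square$

For Gaussian noise, take $\lambda=\sigma\sqrt{2(1+a)\log N}$. Since $E\|D_T^*e\|^2=K\sigma^2$, the squared error is of order $C^4\sigma^2(K+K_w\log N)$. If $\Delta$ is also stable at $0$, then (6) shows that $r_0=C\|y\|+C^2\sqrt K\lambda$ is a valid initial radius.

## IV. Stability from Any Guarantee for Random Noise

We now start from a pursuit about which we know only (W). It may behave arbitrarily when the noise is not Gaussian.

One could mask $e$ by adding Gaussian noise with $\sigma\approx\|e\|$, but the constant would then grow by a factor of at least $\sqrt{K\log N}$. We need $\sigma\approx\|e\|/\sqrt{K\log N}$. At this level the laws of $e+\sigma z$ and $\sigma z$ are nearly singular. We therefore make the shift look like a part of the signal.

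### A. Absorbing the noise in random columns

**Lemma IV.1.** *Let $n,k,L$ be positive integers with $0<\log L\le6n$. Let $B\in\mathbb R^{n\times kL}$ have independent $\mathcal N(0,1/n)$ entries, let $\sigma>0$, and put*
$$\tau^2=\sigma^2\Big(1+\frac{k\log L}{6n}\Big). \tag{8}$$
*For every $u\in\mathbb R^n$ with $\|u\|\le\sigma k\log L/(6\sqrt n)$, there is a random $k$-sparse vector $w$, jointly distributed with $B$, such that*
$$\mathrm{TV}\big((B,\ u+\tau z),\ (B,\ Bw+\sigma z)\big)\le kL^{-1/4}.$$
*Here $z\sim\mathcal N(0,I_n)$ is independent of $(B,w)$.*

The proof is in Appendix A. It is a tilted version of the soft-covering argument of information theory [26], applied to blocks of columns as in sparse superposition codes [27]. The vector $w$ depends on $u$, but no algorithm has to find it.

### B. The stabilizing reduction

Fix $t,\delta,\delta_0$ as in Theorem I.1, and set
$$\eta=\frac{\delta_0-\delta}{10},\qquad k=\lceil\eta K\rceil,\qquad L=N^8,\qquad n=\Big\lceil\frac{400\,tK\log L}{\eta^2}\Big\rceil .$$
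Write $K'=K+k$ and $N'=N+kL$.

We may assume that $K$ exceeds a sufficiently large constant $K_0(t,\eta)$. For smaller $K$, exhaustive least squares over supports is efficient and has (A) with constant $2/\sqrt{1-\delta}$. In particular, we have
$$k\le2\eta K,\qquad N'\le L^2,\qquad K'\log N'\le n,\qquad\frac{n}{k\log L}\le\frac{401t}{\eta^3}. \tag{9}$$

> **Algorithm 2: one trial of stable recovery with a weak pursuit**
>
> **Require:** $D,K,y$ and $\varepsilon\ge\|e\|$.
>
> 1. *Draw.* Take $\Phi\in\mathbb R^{n\times m}$ and $B\in\mathbb R^{n\times kL}$ with independent $\mathcal N(0,1/n)$ entries, and $z\sim\mathcal N(0,I_n)$.
> 2. *Enlarge the dictionary.* Set $D'=[\Phi D,\ B]\Lambda^{-1}$, where the diagonal matrix $\Lambda$ holds the column norms of $[\Phi D,\ B]$.
> 3. *Add noise.* Set $\sigma=12\varepsilon\sqrt n/(k\log L)$ and $y'=\Phi y+\tau z$, with $\tau$ from (8).
> 4. *Decode.* Run the pursuit on $(D',K',y')$ with tolerance $\sigma\sqrt{n+K'\log N'}$, obtaining $\hat x'$.
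> 5. *Restrict.* Return the first $N$ entries of $\Lambda^{-1}\hat x'$.

**Lemma IV.2.** *If $\delta_{tK}(D)\le\delta$, then with probability at least $1-2/L$,*
$$\delta_{tK'}(D')\le\delta_0\qquad\text{and}\qquad1-\eta\le\Lambda_{ii}^2\le1+\eta\ \text{ for all }i. \tag{10}$$

*Proof:* Put $s=tK'\le2tK$. By Proposition II.3 and (9),
$$\delta_s(D)\le(1+2k/K)\delta\le\delta+4\eta .$$
The block-diagonal matrix $\tilde D=\operatorname{diag}(D,I_{kL})$ satisfies the same bound, and $[\Phi D,B]=[\Phi,B]\tilde D$.

The images of $s$-sparse vectors under $\tilde D$ lie in at most $L^{4tK}$ subspaces of dimension $s$. Apply Proposition II.4(1) to $[\Phi,B]$ on each of them, with $u=\eta/6$. Since $\sqrt{s/n}\le\eta/6$, all squared norms are preserved within factors $1\pm\eta$, except with probability
$$2L^{4tK}\exp(-n\eta^2/72)\le2/L .$$
Applied to single columns, this gives the bounds on $\Lambda$. For an $s$-sparse unit vector $v$, it follows that
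$$\frac{1-\eta}{1+\eta}(1-\delta-4\eta)\le\|D'v\|^2\le\frac{1+\eta}{1-\eta}(1+\delta+4\eta).$$
Both ends are within $\delta+10\eta=\delta_0$ of $1$. $\square$

**Theorem IV.3.** *Suppose that an efficient pursuit has (W) with constant $C$ whenever $\delta_{tK}\le\delta_0$. Put $C_1=10^4\,t\eta^{-3}C$. Then an efficient pursuit has (A) with constant $3C_1/\sqrt{1-\delta}$ whenever $\delta_{tK}\le\delta$.*

*Proof:* Fix a $K$-sparse $x$ and a noise vector with $\|e\|\le\varepsilon$. Call a trial *successful* if its output is within $C_1\varepsilon$ of $x$.

We have $\|\Phi e\|\le2\varepsilon$ except with probability $\exp(-n/2)$. Condition on such a $\Phi$. By the choice of $\sigma$, Lemma IV.1 applies to $u=\Phi e$. Therefore $(B,y')$ is within total variation $kL^{-1/4}\le1/N$ of $(B,y'')$, where
$$y''=\Phi Dx+Bw+\sigma z=D'x'+\sigma z,\qquad x'=\Lambda\begin{pmatrix}x\\w\end{pmatrix}.$$

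Consider the trial with $y''$ in place of $y'$, and condition further on $B$ and $w$. Now $D'$ is a fixed dictionary, $x'$ is a fixed $K'$-sparse vector, and the noise is exactly $\mathcal N(0,\sigma^2I_n)$. If (10) holds, then (W) and (9) give
$$\|\hat x'-x'\|\le C\sigma\sqrt{2n}$$
with probability at least $1/100$. On this event the error of the output is at most
$$2C\sigma\sqrt n=\frac{24Cn}{k\log L}\,\varepsilon\le C_1\varepsilon .$$

Success is determined by $\Phi$, $B$, the input signal and the random choices of the pursuit. It does not otherwise involve $w$. Replacing $y''$ by $y'$ thus changes its probability by at most $1/N$. A real trial succeeds with probability at least
$$\frac{1-2/L-\exp(-n/2)}{100}-\frac1N\ge\frac1{200}.$$

Run $300$ independent trials, prune each output to $K$ entries, and return the pruned vector $\hat x$ with the smallest residual. With probability above $2/3$, some trial succeeds. By (3), its pruned output has residual at most $(1+2\sqrt2C_1)\varepsilon$. Since $\delta_{2K}\le\delta$,
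$$\sqrt{1-\delta}\,\|\hat x-x\|\le\|y-D\hat x\|+\|e\|\le(2+2\sqrt2C_1)\varepsilon\le3C_1\varepsilon .$$
All dimensions are polynomial in $m+N$, so the procedure is efficient. $\square$

The proof relies on (W) holding for every sparse vector, including those that depend on the dictionary. RIP-based guarantees such as those of [1] and [3] have this property.

## V. Optimality of the Constants

Theorem IV.3 is linear in $C$, while Corollary III.2 is quadratic. For (U), no method avoids the square.

**Proposition V.1.** *For every $K$ and $C\ge1$, there is a dictionary on which matrix inversion has (A) with constant $C$, and no pursuit has (U) with constant below $\sqrt2C^2$.*

*Proof:* Take $m=N=2K$ and $D^*D=(1+\rho)I-\rho\mathbf 1\mathbf 1^*$, with $\rho=(1-C^{-2})/(2K-1)$. The diagonal entries equal $1$. The least eigenvalue is $C^{-2}$, with eigenvector $\mathbf 1$, so $D^{-1}$ has norm $C$.

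Let $x$ be the indicator of $K$ coordinates and let $x'=x-\mathbf 1$. Both are $K$-sparse. The signal $y=D(x+x')/2$ arises from either one with noise $\pm D\mathbf 1/2$, for which $\nu(e)=\sqrt K/(2C^2)$. A pursuit with (U) and constant $C'$ must, with positive probability, be within $C'\nu(e)$ of both. Hence $\sqrt{2K}\le2C'\nu(e)$. $\square$

For Gaussian noise the obstruction can only be computational. Exhaustive least squares has $\|D(\hat x-x)\|=O(\sigma\sqrt{K\log(3N/K)})$ with high probability on every dictionary [28]. By Proposition II.1, it has (G) with constant $O(C)$ whenever (A) is achievable with constant $C$.

We use the following form of the hardness assumption in [18], [19], where it is supported by lower bounds against low-degree polynomials.

**Conjecture (negative spike).** *Fix $\zeta\in(0,1)$. Let $N=K^3$, $m=\lfloor K^{2-\zeta}\rfloor$ and $0<\gamma=\gamma(K)\le K$. Let $v\in\mathbb R^{N+1}$ be uniform among vectors with $K+1$ non-zero entries, each equal to $\pm(K+1)^{-1/2}$. Given $2m$ independent samples, no polynomial-time test distinguishes $\mathcal N(0,I)$ from $\mathcal N(0,(I+\gamma vv^*)^{-1})$ with advantage bounded away from zero.*

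**Theorem V.2.** *Assume the conjecture. Fix $p\in(0,1/2)$ and $c\in(0,1)$, and put $C=20K^p$. No efficient pursuit has (G) with constant $C^{2-c}$ on all pairs $(D,K)$ on which BP has (A) with constant $C$.*

The proof is in Appendix B. Under the conjecture, the exponent in $C'=728C^2$ cannot be lowered by any efficient reduction valid for all dictionaries.

## VI. Extension to Non-Exact Sparse Representations

Guarantee (I) involves no noise. We connect it to the others by combining Lemma IV.2 with the argument of [16].

**Theorem VI.1.** *Theorem IV.3 remains true with (I) in place of (W). Conversely, if $\delta_K<1$, then (A) with constant $C$ gives (I) with constant $\sqrt2C+1$ on the same dictionary.*

*Proof:* Build $D'$ as in Algorithm 2, and take $y'=\Phi y$. For $K\ge K_0$, we have $kL\ge2n$ and $\log(kL/n)\ge\frac12\log L$. With probability above $0.9$, three events hold together: (10), the bound $\|\Phi e\|\le2\varepsilon$, and Proposition II.4(2) for $B$. Then $\Phi e=Bw$ for some $w$ which, by (9), satisfies
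$$\|w\|_1/\sqrt k\le68\sqrt{802\,t\eta^{-3}}\ \varepsilon .$$

Thus $y'=D'x'$ exactly, with $x'=\Lambda\binom xw$. Let $w'$ be the last $kL$ entries of $x'$. Keeping the support of $x$ and the $k$ largest entries of $w'$ leaves a remainder with $\ell_1$ norm at most $\|w'\|_1$ and $\ell_2$ norm at most $\|w'\|_1/\sqrt k$. Hence
$$\|x'-x'_{K'}\|+\frac{\|x'-x'_{K'}\|_1}{\sqrt{K'}}\le\frac{2\|w'\|_1}{\sqrt k}\le\varepsilon',\qquad\varepsilon'=5000\sqrt{t\eta^{-3}}\,\varepsilon .$$
Run the pursuit with tolerance $\varepsilon'$ and apply step 5. With probability above $1/2$, the error is at most $2C\varepsilon'\le C_1\varepsilon$. Finish as in Theorem IV.3.

For the converse, treat $D(x-x_K)$ as noise added to $Dx_K$. Proposition 3.5 of [5] states that
$$\|Dv\|\le\sqrt{1+\delta_K}\,\big(\|v\|+\|v\|_1/\sqrt K\big)$$
for all $v$. The noise therefore has norm at most $\sqrt2\varepsilon$. Guarantee (A) recovers $x_K$ within $\sqrt2C\varepsilon$, and $\|x-x_K\|\le\varepsilon$. $\square$

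*Proof of Theorem I.1:* Three further implications hold on the same dictionary.

- *(A) gives (U).* Put $r_0=6C\|y\|+2\varepsilon$ and $\ell=\lceil\log_2(r_0/\varepsilon)\rceil$. Amplify the pursuit to failure probability $1/(3\ell)$ and constant $3C$, and run $\ell$ iterations of Algorithm 1. Corollary III.2 gives (U) with constant $728(3C)^2$. All iterates have norm $O(r_0)$, so every call is efficient.
- *(U) gives (G).* By Proposition II.2 and Markov's inequality, $\nu(e)\le3\sigma\sqrt{K\log(3N/K)}$ with probability at least $5/6$. Amplify the pursuit to success probability $5/6$ and use this tolerance. The constant is $9C$.
- *(G) gives (W).* The RIP implies $m\ge K$, so the tolerance in (G) is at most twice that in (W).

Starting from (U) or (G), we thus reach (W) with constant $O(C)$. Theorems IV.3 and VI.1 lead from (W) or (I) to (A). This step replaces $\delta_0$ by $\delta$ and multiplies the constant by a factor depending only on $t,\delta,\delta_0$. From (A), the implications above and Theorem VI.1 give all five guarantees, and the constant is squared at most once. $\square$

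## VII. Conclusion

We have shown that stable recovery and near-oracle denoising are the same computational problem under RIP conditions. A stability theorem for any pursuit supplies a near-oracle algorithm on the same dictionary. Conversely, assuming Gaussian noise cannot raise the polynomial-time RIP threshold. In particular, the strategy of [1], which first bounds the error by $\|D_{T_e}^*e\|_2$ for every noise vector, loses nothing in that threshold.

Some questions remain open here. We have not determined the value of the common threshold, and the numerical constants are large. The converse reduction is randomized and enlarges the dictionary, so it concerns RIP classes rather than a single dictionary. It also creates small entries in the representation, and therefore does not cover pursuits whose guarantees require all non-zero entries to be large, as in [8].

## Appendix A. Proof of Lemma IV.1

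After rescaling, we may assume that $\sigma=1$ and that the entries of $B$ are standard normal. Put
$$\alpha^2=\frac{\log L}{6n}\le1,\qquad\mu=\frac{u}{k\alpha},\qquad\omega(b)=\exp\big(\langle\mu,b\rangle-\|\mu\|^2/2\big).$$
The assumption on $u$ gives $\|\mu\|^2\le\frac16\log L$. The function $\omega$ is the density of $\mathcal N(\mu,I)$ relative to $\mathcal N(0,I)$.

Split the columns of $B$ into $k$ blocks of size $L$. Given $B$, choose one column from each block, independently, with probabilities proportional to $\omega$. Let $w$ equal $\alpha$ at the chosen positions and zero elsewhere.

**One block.** Let $b_1,\dots,b_L$ be the columns of a block and let $\varphi$ be the standard normal density on $\mathbb R^n$. Define
$$f(v)=\frac1L\sum_{j=1}^L\omega(b_j)\,\varphi(v-\alpha b_j).$$
Its mean is the density $q$ of $\mathcal N(\alpha\mu,(1+\alpha^2)I)$. By the Cauchy–Schwarz inequality and independence of the columns,
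$$\big(E\|f-q\|_{L^1}\big)^2\le\int\frac{\operatorname{Var}f(v)}{q(v)}\,dv\le\frac1L\,E\Big[\omega(b_1)^2\int\frac{\varphi(v-\alpha b_1)^2}{q(v)}\,dv\Big]. \tag{11}$$
Completing the square gives
$$\int\frac{\varphi(v-\alpha b)^2}{q(v)}\,dv=\Big(\frac{1+\alpha^2}{\sqrt{1+2\alpha^2}}\Big)^n\exp\Big(\frac{\alpha^2\|b-\mu\|^2}{1+2\alpha^2}\Big).$$
The function $\omega^2$ equals $\exp(\|\mu\|^2)$ times the density of $\mathcal N(2\mu,I)$ relative to $\mathcal N(0,I)$. For $b\sim\mathcal N(2\mu,I)$,
$$E\exp\Big(\frac{\alpha^2\|b-\mu\|^2}{1+2\alpha^2}\Big)=(1+2\alpha^2)^{n/2}\exp(\alpha^2\|\mu\|^2).$$
The last expectation in (11) therefore equals
$$(1+\alpha^2)^n\exp\big((1+\alpha^2)\|\mu\|^2\big)\le L^{1/6}L^{1/3}=L^{1/2}.$$
Thus $E\|f-q\|_{L^1}\le L^{-1/4}$.

Let $Z=\int f$. Since $\|f/Z-f\|_{L^1}=|1-Z|\le\|f-q\|_{L^1}$, we obtain
$$E\,\mathrm{TV}(f/Z,\,q)\le L^{-1/4}. \tag{12}$$

**All blocks.** Given $B$, let $P_i$ be the law of $\alpha$ times the column chosen from block $i$. Let $Q=\mathcal N(\alpha\mu,\alpha^2I)$ and $\Gamma=\mathcal N(0,I)$. For that block, $f/Z$ is the density of $P_i*\Gamma$, and $q$ is the density of $Q*\Gamma$.

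Convolution does not increase total variation. Replacing the $P_i$ by $Q$ one at a time gives
$$\mathrm{TV}\big(P_1*\dots*P_k*\Gamma,\ Q^{*k}*\Gamma\big)\le\sum_{i=1}^k\mathrm{TV}(P_i*\Gamma,\ Q*\Gamma).$$
The same unit noise $\Gamma$ serves in all $k$ replacements. On the left, the first law is that of $Bw+z$ given $B$, and the second is $\mathcal N(u,\tau^2I)$. Taking expectations over $B$ and using (12) proves the lemma. $\square$

## Appendix B. Proof of Theorem V.2

We regress one coordinate on the others, as in [18], [19], [29]. The spike is chosen weak enough that BP remains stable.

Suppose that such a pursuit exists. Take $\gamma=K^{2p}$ and $0<\zeta<\min\{1-2p,\,2pc\}$.

**The test.** Arrange the first $m$ samples as the rows of a matrix and divide it by $\sqrt m$. For each coordinate $i$, let $y$ be column $i$ and let $X$ consist of the other columns. Write $X=D\Lambda$, where $D$ has unit columns and $\Lambda$ is diagonal. Run the pursuit with the tolerance in (G) corresponding to
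$$\sigma^2=\frac{1}{m\,(1+\gamma/(K+1))}.$$
If its output $\hat x$ is non-zero, normalize $\Lambda^{-1}\hat x$ and insert a zero at position $i$. This gives a unit vector $u^{(i)}$. Declare that a spike is present if, for some $i$, the mean square of the other $m$ samples along $u^{(i)}$ is at most $1/2$.

The test takes expected polynomial time. Stopping it after a sufficiently large polynomial number of operations changes its error probabilities by $o(1)$.

**No spike.** Given the first half of the samples, each mean square has the law of $\chi^2_m/m$. The test errs with probability at most $(N+1)\exp(-m/16)=o(1)$.

**A spike.** Fix $v$ and a coordinate $i$ in its support. The inverse covariance is $I+\gamma vv^*$, so Gaussian conditioning gives
$$y=X\xi+e,\qquad\xi=-\frac{\gamma v_i}{1+\gamma v_i^2}\,v_{-i}.$$
Here $v_{-i}$ omits coordinate $i$, and $e\sim\mathcal N(0,\sigma^2I)$ is independent of $X$. The vector $\xi$ is $K$-sparse, with $\|\xi\|=(1+o(1))K^{2p-1/2}$.

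The covariance of the remaining coordinates has eigenvalues in $[(1+\gamma)^{-1},1]$ and diagonal entries at least $1-1/K$. With probability $1-o(1)$, all diagonal entries of $\Lambda$ lie in $[1/2,2]$, and Proposition II.4(3) gives
$$\|Dh\|\ge\frac{\|h\|}{8\sqrt{1+\gamma}}-18\sqrt{\frac{\log N}{m}}\,\|h\|_1\qquad\text{for all }h. \tag{13}$$
BP minimizes the $\ell_1$ norm subject to a residual of at most $\varepsilon$. For any $K$-sparse representation and any noise of norm at most $\varepsilon$, its error $h$ satisfies $\|h\|_1\le2\sqrt K\|h\|$ and $\|Dh\|\le2\varepsilon$. Since $\zeta<1-2p$, we have $K\gamma\log N=o(m)$. Thus (13) gives $\|h\|\le20K^p\varepsilon$ for large $K$, and BP has (A) with constant $C$.

The assumed guarantee therefore applies to $D$ and the representation $\Lambda\xi$. With probability at least $2/3-o(1)$,
$$\|\Lambda^{-1}\hat x-\xi\|=O\big(K^{2p-pc-1/2+\zeta/2}\sqrt{\log K}\big)=o(\|\xi\|),$$
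because $\zeta<2pc$. On this event $\langle u^{(i)},v\rangle^2\to1$. The variance along $u^{(i)}$ is then
$$1-\frac{\gamma}{1+\gamma}\langle u^{(i)},v\rangle^2=o(1),$$
and the test declares a spike with conditional probability $1-o(1)$. Its advantage is at least $2/3-o(1)$, contradicting the conjecture. $\square$
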